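# Critic Signals Without Ellipticity: A Square-Root Law and Sharp Attenuation Exponents Under Stationary Action Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that actions are redrawn every $h$ units of time from the stationary law of a fixed smooth diffusion policy. If the environment is uniformly elliptic, the action-dependent part of the critic is known to be $O(h)$. We determine what remains of this law on compact tori when ellipticity is dropped. The signal is measured by the root mean square of the advantage under the policy, at the worst state. For smooth coefficients, arbitrary state noise and any positive discount rate, it is $O(h^{1/2-\varepsilon})$ for every $\varepsilon>0$, and the exponent $1/2$ cannot be raised. For deterministic environments with $C^k$ drift, the worst-case exponent is exactly
$$\min\{1,\ (1+\gamma)/2,\ (k+1)\gamma\},$$
where $\gamma$ is the discount rate divided by the expansion rate of the averaged flow. The upper bounds need no controllability or bracket condition. They follow from an entropy estimate for a random walk on Taylor jets. We also construct a smooth chaotic environment in which a continuum of exponents occurs under stationary on-policy laws. Under each of these laws, no scalar normalization of the critic action gradient has a nonzero $L^2$ limit.

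## 1 Introduction

An action held for a short time $h$ has little effect on the return. The usual estimate of this effect is $O(h)$, and it underlies advantage updating and continuous-time $q$-learning (Baird, 1993; Tallec et al., 2019; Jia & Zhou, 2023). Anonymous (2027) proves a precise version for diffusion policies: under stationary action resampling, the critic action gradient equals $h\nabla_aq+o(h)$ for a limiting advantage rate $q$. That work builds a Poisson improvement rule and a theory of scalar normalization on this expansion.

The expansion assumes that noise acts in every direction of the state space. Simulated mechanical systems usually have no state noise, and their trajectories can separate faster than rewards are discounted. The value function may then be only Hölder continuous, with an exponent $\gamma$ that tends to zero with the discount rate (Wang et al., 2023). Since one action moves the state by $O(h)$, this regularity bounds the advantage only by about $h^\gamma$.

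We ask whether any exponent holds for all smooth environments, how the best exponent depends on instability, and whether scalar normalization remains possible. The answers depend on a masking effect. In a deterministic environment, the next $1/h$ random actions spread the state over a distance $O(\sqrt h)$, across which the value varies by about $h^{\gamma/2}$. They also hide the first action, which gains a further factor $h^{1/2}$. The difficulty is to prove this when the action noise is degenerate and its rank changes with the state. All our results concern a fixed smooth policy on compact tori.

1. **A square-root law.** For smooth drift and smooth, possibly degenerate, state noise, the root-mean-square advantage under stationary resampling is $O(h^{1/2-\varepsilon})$, uniformly in the state. No exponent above $1/2$ holds for this class.

2. **The exact exponent for deterministic environments.** For $C^k$ drift, the worst-case exponent of the same quantity is $\min\{1,(1+\gamma)/2,(k+1)\gamma\}$. Each branch is attained by an explicit example.

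3. **A limit on scalar normalization.** For each $\gamma\in(0,1)$, we construct a smooth deterministic model whose critic action gradient has exact order $h^{(1+\gamma)/2}$. Both the $1/h$-normalized target and the Poisson field diverge as $h\downarrow0$. The lower bound on the advantage extends to finite action-sampling horizons.

Section 2 discusses earlier work. Section 3 states the upper bounds, Section 4 gives the matching examples, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Related work

**Small-step critics.** Tallec et al. (2019, Theorem 2) obtain an $O(h)$ advantage by assuming uniformly bounded derivatives of the discrete value functions. Anonymous (2027, Theorems 3.2 and A.5) treats stationary resampling and fixed sampling horizons under uniform ellipticity. Our examples show that this hypothesis cannot simply be removed. Wiltzer et al. (2024) prove a sharp $h^{1/2}$ rate for Wasserstein distances between return distributions, with an upper bound for finite horizons. Our exponents concern expected returns over an infinite horizon, where the separation of trajectories can outweigh the discount.

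**Rough value functions.** Hölder bounds governed by the ratio of discount to expansion are classical (Bardi & Capuzzo-Dolcetta, 1997). Wang et al. (2023) study their consequences for policy optimization, and Wang et al. (2024) interpret exploration noise as a mollifier. Kaplan et al. (1984) obtain Weierstrass-type functions from discounted sums along a hyperbolic toral automorphism. Our first example adds a control to that construction. To our knowledge, neither the exponents below nor a degenerate infinite-horizon bound with an exponent independent of the discount were known.

**Entropy of random walks.** The identity between an entropy increment and the information that a walk retains about its first step comes from the entropy theory of random walks on groups (Kaimanovich & Vershik, 1983). Erschler & Karlsson (2010) and Benjamini et al. (2015) use entropy increments to control harmonic functions. Approximation of vector fields by nilpotent groups goes back to Rothschild & Stein (1976). We combine these ideas with a remainder estimate and a decomposition over dyadic time scales.

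## 3 Attenuation without ellipticity

### 3.1 Formulation and preliminaries

**Model.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\mathsf X=\mathbb T^d$ and $\mathsf A=\mathbb T^{d_a}$. While the action $a$ is held, the state follows
$$dX_t=b(X_t,a)\,dt+\sigma(X_t,a)\,dB_t,$$
with semigroup $P_h$. Throughout, the reward $r$ and the policy field $\Psi$ are smooth, $\beta,\lambda_0>0$, and $\ell=r-\frac{\lambda_0}2|\Psi|^2$.

At a frozen state, the sampler has generator $\mathcal A=\Psi\cdot\nabla_a+\Delta_a$, semigroup $S_\tau$ and invariant law $\pi(\cdot\mid x)$. This law has a strictly positive density that is jointly smooth in $(x,a)$ (Anonymous, 2027, Lemma A.3, whose proof uses only the smoothness of $\Psi$). Let $\Pi$ denote averaging under $\pi$, and put $S_\infty=\Pi$. For $\tau\in(0,\infty]$, the critic is the bounded solution of
$$Q_{h,\tau}=h\ell+e^{-\beta h}P_hS_\tau Q_{h,\tau}.$$
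Stationary resampling corresponds to $Q_h:=Q_{h,\infty}$ and $V_h:=\Pi Q_h$.

**Signals.** For a probability measure $\nu$ on $\mathsf X\times\mathsf A$, define
$$\Gamma(h):=\sup_x\|Q_h(x,\cdot)-V_h(x)\|_{L^2(\pi(\cdot\mid x))},\qquad G_Q(h;\nu):=\|\nabla_aQ_h\|_{L^2(\nu)}.$$
The gradient defines the scalar-normalized actor target $\nabla_aQ_h/\lambda_A(h)$. The advantage defines the Poisson field of Anonymous (2027),
$$B_h=\frac1{\lambda_0h}\nabla_a(-\mathcal A)^{-1}(Q_h-V_h).$$
Our general upper bounds concern $\Gamma$, because $G_Q$ can be infinite in a smooth model (Proposition 4.3).

**Expansion rate.** When $\sigma=0$, let $\bar\phi_t$ be the flow of the averaged drift $\bar b=\Pi b$, and set
$$\Lambda:=\lim_{t\to\infty}\frac1t\log\sup_x\|D\bar\phi_t(x)\|\in[0,\infty),\qquad\gamma:=\beta/\Lambda\in(0,\infty].$$
The limit exists by subadditivity. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants for small $h$.

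### 3.2 Stationary critic scaling

**Theorem 3.1 (Square-root law).** *Let $b$ and $\sigma$ be smooth, with no rank condition on $\sigma$. For every $\varepsilon>0$,*
$$\Gamma(h)=O(h^{1/2-\varepsilon})\qquad\text{as }h\downarrow0.$$

**Theorem 3.2 (Deterministic environments).** *Let $\sigma=0$ and $b\in C^k(\mathsf X\times\mathsf A)$, where $k\in\{1,2,\dots,\infty\}$. For every $\varepsilon>0$,*
$$\Gamma(h)=O(h^{\zeta_k(\gamma)-\varepsilon}),\qquad\zeta_k(\gamma):=\min\Big\{1,\ \frac{1+\gamma}2,\ (k+1)\gamma\Big\}.$$
*If $\gamma>1$, then $\Gamma(h)=O(h)$.*

**Remark 3.3.** The exponent equals $1$ for $\gamma\ge1$, equals $(1+\gamma)/2$ for $1/(2k+1)\le\gamma\le1$, and equals $(k+1)\gamma$ for smaller $\gamma$. It is strictly larger than the Hölder exponent $\gamma$ whenever $\gamma<1$. The constants depend on the model, the policy and $\varepsilon$.

## 4 Solvable models and scalar normalization

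Both examples have $\sigma=0$, $\mathsf A=\mathbb T$ and $\Psi=0$, so the stationary action law is uniform.

### 4.1 A controlled chaotic flow

Let $M=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. Its eigenvalues are $\mu=(3+\sqrt5)/2$ and $\mu^{-1}$, with unit eigenvectors $e_u$ and $e_s$. Choose $e_u$ with positive entries. Let $\mathcal M$ be the compact quotient of $\mathbb T^2\times\mathbb R$ by $(z,t)\mapsto(Mz,t-1)$. The fields $\partial_t$, $\mu^{-t}e_u$ and $\mu^te_s$ descend to a global frame on $\mathcal M$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. The function
$$r_0(z,t)=\sum_{j\in\mathbb Z}\psi(t-j)\cos\langle\mathbf n_j,z\rangle,\qquad\mathbf n_j=M^j(1,0)^\top,$$
also descends to $\mathcal M$.

To obtain a model on a flat torus, embed $\mathcal M$ in $\mathbb R^7$ by Whitney's theorem, with normal bundle $E$. Its normal bundle in $\mathbb R^{10}$ is $E\oplus\mathbb R^3\cong E\oplus T\mathcal M$, which is trivial. A tubular neighborhood therefore identifies $\mathcal M\times\mathbb B$ with an open subset of $\mathbb T^{10}$, where $\mathbb B$ is the open unit ball of $\mathbb R^7$.

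Choose $v\in C_c^\infty(\mathbb B;[0,1])$ equal to $1$ near $0$. Given $\gamma\in(0,1)$, set
$$b=v(y)\big(\partial_t+\sin a\;\mu^{-t}e_u\big),\qquad r=v(y)\,r_0(z,t),\qquad\beta=\gamma\log\mu,\tag{1}$$
and extend $b$ and $r$ by zero.

For $\gamma'\in[\gamma,1)$, choose $y$ with $v(y)=\gamma/\gamma'$. Let $\nu_{\gamma'}$ be the normalized measure $dz\,dt\,da$ on $\mathcal M\times\{y\}\times\mathbb T$. Every frozen-action flow preserves $dz\,dt$, so $\nu_{\gamma'}$ is stationary for the state–action chain for all $h$ and $\tau$.

**Theorem 4.1 (Fractional attenuation).** *The smooth deterministic model (1) has $\beta/\Lambda=\gamma$ and the following properties.*

*(a) For small $h$, the critic $Q_h$ is $C^1$ in $a$, and*
$$\Gamma(h)\asymp G_Q(h;\mathrm{Leb})\asymp\|\partial_aQ_h\|_\infty\asymp h^{(1+\gamma)/2}.$$

*(b) For each $\gamma'\in[\gamma,1)$, $\;G_Q(h;\nu_{\gamma'})\asymp h^{(1+\gamma')/2}$.*

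*(c) There are $c,\vartheta_0>0$ such that, for all $h>0$ and $\tau\in(0,\infty]$ with $\vartheta:=h/(1-e^{-\tau})\le\vartheta_0$,*
$$\|Q_{h,\tau}-\Pi Q_{h,\tau}\|_{L^2(\nu_\gamma)}\ge c\,\vartheta^{(1+\gamma)/2}.$$

**Corollary 4.2 (No scalar normalization).** *In model (1), let $\lambda_A(h)>0$ be arbitrary, put $\Phi_h=\partial_aQ_h/\lambda_A(h)$, and let $h\downarrow0$.*

*(a) The norm $\|\Phi_h\|_{L^2(\nu_{\gamma'})}$ stays bounded away from $0$ and $\infty$ for at most one $\gamma'\in[\gamma,1)$.*

*(b) For no $\gamma'\in[\gamma,1)$ does $\Phi_h$ converge in $L^2(\nu_{\gamma'})$ to a nonzero limit.*

*(c) The norms of $\partial_aQ_h/h$ and $B_h$ tend to infinity in every $L^2(\nu_{\gamma'})$.*

### 4.2 A control that switches off

Masking fails when an action is the last one to have any effect. On $\mathbb T^2$, with coordinates $(t,y)$, consider
$$\dot t=g(t),\qquad\dot y=\sin y+f(t)\sin a,\qquad r=\sin y,\qquad\beta=\gamma\in(0,1).\tag{2}$$
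Here $g$ is smooth, equals $1$ on $[-1,1]$, and is positive except for a zero at $\pi$. The function $f\ge0$ is supported in $[-1/2,0]$ and is smooth away from $0$. On $[-1/4,0)$ it equals $|t|^k/\log(1/|t|)$ if $k<\infty$, and $e^{-1/|t|}$ if $k=\infty$. Thus the drift is $C^k$.

**Proposition 4.3 (The role of smoothness).** *Model (2) has $\Lambda=1$. If $k<\infty$, then for small $h$,*
$$\Gamma(h)\ge c\,\big(h^{k+1}/\log(1/h)\big)^\gamma.$$
*If $k=\infty$ and $\gamma<1/2$, then for every small $h$ there is a nonempty open set of states $x$ with $Q_h(x,\cdot)\notin H^1(\mathbb T)$.*

**Corollary 4.4 (Sharpness).** *For every $k$ and $\gamma$, the exponent $\zeta_k(\gamma)$ in Theorem 3.2 cannot be replaced by a larger number. Nor can the exponent $1/2$ in Theorem 3.1. For finite $k$, no positive exponent holds for all deterministic $C^k$ models.*

## 5 Conclusion

Without ellipticity, the linear law for the critic signal can fail even for smooth dynamics and a uniform policy. The policy's own randomness still guarantees a square-root law for smooth models, up to an arbitrarily small loss in the exponent. For deterministic environments, smoothness and the ratio of discount to expansion determine the worst-case exponent exactly. Our upper bounds are for stationary resampling. For finite sampling horizons we prove only the lower bound in Theorem 4.1(c), and we leave a matching upper bound open.

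## A Proofs of the upper bounds

Throughout this appendix, $h$ is small and $L=\log(1/h)$. Constants $C,c$ do not depend on $h$, the number of steps or the initial state $x$. States are lifted to $\mathbb R^d$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

### A.1 Random maps and Hölder regularity

Let $\rho(x,\cdot)$ be the density of $\pi(\cdot\mid x)$ relative to the uniform law. Following Moser (1965), let $\mathsf a(x,\cdot)$ be the time-one flow on $\mathsf A$ of the field
$$-\frac{\nabla_a\Delta_a^{-1}(\rho-1)}{1-t+t\rho}.$$
The densities $1-t+t\rho$ solve the continuity equation for this field. Hence $\mathsf a$ is jointly smooth, and $\mathsf a(x,\xi)\sim\pi(\cdot\mid x)$ for uniform $\xi$. We realize the chain by $X_0=x$ and $A_n=\mathsf a(X_n,\xi_{n+1})$, with independent uniform $\xi_i$. Put $Y_n=X_n-x$.

By Itô's formula and Gronwall's inequality, two copies that use the same randomness in step $n+1$ satisfy
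$$\mathbb E|X_{n+1}-X'_{n+1}|^2\le(1+Ch)\,\mathbb E|X_n-X'_n|^2.\tag{3}$$
If $\sigma=0$, this holds pathwise.

Define the seminorm
$$\mathcal N(W)=\big\|\mathbb E[W\mid\xi_1]-\mathbb EW\big\|_2.$$
It vanishes on constants and is at most $\|W\|_2$. It is also at most $\|W-W'\|_2$, where $W'$ is computed with an independent copy of $\xi_1$. Iterating the Bellman equation gives
$$Q_h(x,A_0)=\mathbb E\Big[\sum_{n<N}he^{-\beta nh}\ell(X_n,A_n)+e^{-\beta Nh}V_h(X_N)\,\Big|\,\xi_1\Big].$$
Changing $\xi_1$ moves $X_1$ by at most $C\delta_h$ in $L^2$, where $\delta_h=h$ if $\sigma=0$ and $\delta_h=\sqrt h$ otherwise. By (3), for $1\le N\le1/h$,
$$\|Q_h(x,\cdot)-V_h(x)\|_{L^2(\pi(\cdot\mid x))}\le C\delta_h+\mathcal N\big(V_h(X_N)\big).\tag{4}$$

Let $I$ denote mutual information. If $W$ is a function of a random element $Z$, then for every $u>0$,
$$\mathcal N(W)\le u\sqrt{2I(\xi_1;Z)}+\|W\mathbf 1_{|W|>u}\|_2.\tag{5}$$
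To see this, apply Pinsker's inequality $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$ to the conditional and unconditional laws of $Z$. Test against $W\mathbf 1_{|W|\le u}$ and average over $\xi_1$.

**Lemma A.1 (Uniform Hölder bound).** *Under the hypotheses of Theorem 3.1, there is $\theta\in(0,1]$ such that the $V_h$ are uniformly bounded and uniformly $\theta$-Hölder for small $h$. Under those of Theorem 3.2, this holds for every $\theta\in(0,1]$ with $\theta<\gamma$.*

*Proof.* Write $V_h=\sum_nhe^{-\beta nh}u_n$, where $u_n(x)=\mathbb E\,(\Pi\ell)(X_n)$ is uniformly bounded. Suppose that
$$\mathrm{Lip}(u_n)\le Ce^{\Lambda'nh}.\tag{6}$$
Then the $\theta$-Hölder seminorm of $u_n$ is at most $Ce^{\theta\Lambda'nh}$, and summing proves the claim whenever $\theta\Lambda'<\beta$. By (3), estimate (6) holds for some finite $\Lambda'$. This proves the first statement.

Now let $\sigma=0$. We prove (6) for any $\Lambda'>\Lambda$. Let $DX_n$ be the derivative in $x$ with the $\xi_i$ fixed, and put $K_n=\sup_x\mathbb E\|DX_n\|$. Independence gives $K_{n+m}\le K_nK_m$, and (3) gives $K_n\le e^{Cnh}$.

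On bounded time intervals, the increments of $(X_n,DX_n)$ are $O(h)$ and have conditional mean
$$h\big(\bar b(X_n),\,D\bar b(X_n)DX_n\big)+o(h),$$
uniformly. The accumulated martingale part is therefore $O(\sqrt h)$ in $L^2$. Apply Gronwall's inequality first to $X_n$, and then to $DX_n$ using the uniform continuity of $D\bar b$. For each fixed $t$, this gives
$$\sup_x\mathbb E\|DX_{\lceil t/h\rceil}-D\bar\phi_t(x)\|\to0.$$
Choose $t$ with $\sup_x\|D\bar\phi_t\|<e^{\Lambda't}$. Then $K_{\lceil t/h\rceil}\le e^{\Lambda't}$ for small $h$. Submultiplicativity yields $K_n\le Ce^{\Lambda'nh}$, and hence (6). ∎

### A.2 Entropy of the jet walk

Fix a finite $k\ge1$. Let $\mathcal P\cong\mathbb R^D$ be the space of $\mathbb R^d$-valued polynomials of degree at most $k-1$ in $(s,y)\in\mathbb R\times\mathbb R^d$, with the maximum norm on coefficients. The variable $s$ will represent the step size. Define
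$$(q*p)(s,y)=p(s,y)+\big[q(s,y+sp(s,y))\big]_{k-1},$$
where the bracket discards terms of degree above $k-1$. This operation composes the maps $(s,y)\mapsto(s,y+sp(s,y))$ modulo terms of degree $k+1$. All these maps fix the origin, so $*$ is associative. We use three further properties.

**(J1) Volume preservation.** For fixed $p$, the map $q\mapsto q*p$ is affine with determinant one. Indeed, its linear part sends each monomial to itself plus terms with a higher power of $s$.

**(J2) A complex bound.** Suppose that $|p_i|\le K$ for all $i$. There is $c_1=c_1(K)\in(0,1]$ such that, for complex $|s|\le c_1/n$ and $|y_0|_\infty\le1/2$, the iterates
$$y_i=y_{i-1}+sp_i(s,y_{i-1}),\qquad i\le n,$$
remain in the unit polydisc. This holds because each step there has size at most $C|s|$. Replacing one $p_i$ by another polynomial of norm at most $K$ changes $y_n$ by at most $C|s|(1+C|s|)^n\le C/n$.

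**(J3) Polynomial growth.** Each coefficient of $p_n*\cdots*p_1$ is a polynomial of degree at most $k$ in the coefficients of the $p_i$, since each such factor carries a factor $s$. This polynomial has nonnegative coefficients, and their sum is at most $Cn^k$. For the last bound, set all input coefficients equal to one and apply Cauchy's estimate on the polydisc in (J2).

**Lemma A.2 (The jet forgets the first action).** *Let $(\xi_i,p_i)$ be i.i.d., with $p_i\in\mathcal P$ and $\mathbb E|p_1|^{2k}\le K$. Let $z_i$ be i.i.d. uniform on $[-\eta,\eta]^D$ and independent of these pairs, where $0<\eta\le1/2$. Put $\tilde p_i=p_i+z_i$ and $J_n=\tilde p_n*\cdots*\tilde p_1$. Then*
$$I(\xi_1;J_n)\le C(d,k,K)\,\frac{\log(n/\eta)}n\qquad(n\ge1).$$

*Proof.* Let $H_n$ be the differential entropy of $J_n$. Conditioning on $p_1$ gives $H_1\ge D\log(2\eta)$.

For $n\ge2$, write $J_n=J'*\tilde p_1$, where $J'$ has the law of $J_{n-1}$ and is independent of $(\xi_1,\tilde p_1)$. By (J1) and induction, $J_n$ has a density, and its conditional entropy given $\tilde p_1$ is $H_{n-1}$. In particular, $H_n\ge H_{n-1}$.

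By (J3) and Hölder's inequality, $\mathbb E|J_n|^2\le Cn^{2k}$. The Gaussian maximum-entropy bound gives $H_n\le C\log(2n)$. All the entropies are therefore finite, and
$$I(\tilde p_1;J_n)=H_n-H_{n-1}.$$
Since $J_{n+1}=\tilde p_{n+1}*J_n$, data processing shows that this quantity is nonincreasing in $n$. Hence
$$I(\xi_1;J_n)\le I(\tilde p_1;J_n)\le\frac{H_n-H_1}{n-1}\le\frac{C\log(n/\eta)}n.$$
For $n=1$, use $I(\xi_1;J_1)\le I((\xi_1,p_1);J_1)=H_1-D\log(2\eta)$. ∎

The variables $z_i$ are used only in the proof. They do not perturb the environment.

### A.3 The square-root law

*Proof of Theorem 3.1.* We use the following standard result (Kunita, 1990, Chapter 4). An SDE whose coefficients are smooth with bounded derivatives has a version that is smooth in its initial point. The derivatives solve the differentiated equations and have moments of all orders, uniformly in the initial point, on bounded time intervals. Parameters are covered by treating them as constant coordinates.

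Let $x+F_i(s,y)$ be the time-one value of
$$dU=s^2b(U,a)\,dt+s\,\sigma(U,a)\,dB^{(i)},\qquad U_0=x+y,\quad a=\mathsf a(x+y,\xi_i),$$
with independent Brownian motions $B^{(i)}$. At $s=\sqrt h$, this is one step of the chain. Since $F_i(0,y)=y$, we can write $F_i=y+sG_i$ with $G_i$ smooth. Let $p_i\in\mathcal P$ be the Taylor polynomial of $G_i$ at the origin. Its moments are bounded uniformly in $x$.

Define $Y_0(s)=0$ and $Y_n(s)=F_n(s,Y_{n-1}(s))$. The degree-$k$ Taylor polynomial of $Y_n(s)$ is $s\,(p_n*\cdots*p_1)(s,0)$.

To bound the remainder, put $u=s\sqrt n$ and compress the $n$ steps into $[0,1]$. Then $x+Y_n(s)=U_1$, where
$$dU_t=u^2b(U_t,a_t)\,dt+u\,\sigma(U_t,a_t)\,dB_t,\qquad a_t=\mathsf a(U_{j/n},\xi_{j+1})\ \text{ on }[j/n,(j+1)/n).$$
For $0\le u\le1$, the equation for $\partial_u^mU$ is linear in $\partial_u^mU_t$ and $\partial_u^mU_{j/n}$, with bounded coefficients. Its forcing is bounded by a polynomial in the lower derivatives. Induction on $m$, with the Burkholder–Davis–Gundy and Gronwall inequalities, bounds every moment of $\sup_{t\le1}|\partial_u^mU_t|$ uniformly in $n$, $u$ and $x$. At $s=\sqrt h$ with $nh\le1$, the Taylor remainder is thus at most $C(nh)^{(k+1)/2}$ in $L^2$.

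Take $\eta=h^{2k+1}$ in Lemma A.2. By (J3),
$$\|J_n-p_n*\cdots*p_1\|_2\le Cn^k\eta\le Ch^{k+1}.$$
Consequently, $\hat Y_n=\sqrt h\,J_n(\sqrt h,0)$ satisfies $\|Y_n-\hat Y_n\|_2\le C(nh)^{(k+1)/2}$. Apply (5) and Lemma A.2 to the bounded variable $V_h(x+\hat Y_n)$, and Lemma A.1 to its difference from $V_h(X_n)$. This gives
$$\mathcal N\big(V_h(X_n)\big)\le C\sqrt{L/n}+C(nh)^{\theta(k+1)/2}.$$
For $0<\varepsilon<1/2$, choose $n=\lfloor h^{\varepsilon-1}\rfloor$ and a fixed $k$ with $\varepsilon\theta(k+1)\ge1$. The theorem follows from (4). ∎

### A.4 Deterministic environments

Let $\sigma=0$ and $b\in C^k$ with $k$ finite. Write $\phi^a_t$ for the frozen-action flow. The chain satisfies $Y_i=Y_{i-1}+hG_i(h,Y_{i-1})$, where
$$G_i(s,y)=\int_0^1b\big(\phi^a_{us}(x+y),a\big)\,du,\qquad a=\mathsf a(x+y,\xi_i).$$
These functions are uniformly bounded in $C^k([-1,1]\times\mathbb R^d)$. Let $p_i\in\mathcal P$ be their Taylor polynomials at the origin. Take $\eta=h^k$ in Lemma A.2, and set
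$$\hat Y_n=hJ_n(h,0),\qquad R_n=Y_n-\hat Y_n.$$
The sharp exponent requires a bound on the fluctuations of $R_n$.

**Lemma A.3 (Influence on the remainder).** *There is $c_0\in(0,1)$ such that, for $nh\le c_0$, changing one pair $(\xi_i,z_i)$ changes $R_n$ by at most $Ch(nh)^k$.*

*Proof.* The $\tilde p_j$ are uniformly bounded. Take $c_1$ from (J2), and put $c_0=c_1/2$ and $w=nh$. Define
$$Z_0(s)=0,\qquad Z_j(s)=Z_{j-1}(s)+s\tilde p_j(s,Z_{j-1}(s)).$$
The degree-$k$ Taylor polynomial of $Z_n$, evaluated at $h$, is $\hat Y_n$. By (J2) and Cauchy's estimate, changing one input changes $Z_n(h)-\hat Y_n$ by at most
$$\frac Cn\sum_{j>k}(w/c_1)^j\le Chw^k.$$

It remains to treat $Y_n-Z_n(h)$. We suppress the argument $h$. For $j\le n$, both $Y_j$ and $Z_j$ lie in a ball of radius $Cw$ about the origin. On this ball, Taylor's theorem and $h\le w$ show that $e_j=G_j-\tilde p_j$ satisfies
$$|e_j|\le Cw^k,\qquad|D_ye_j|\le Cw^{k-1}.$$
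Gronwall's inequality gives $|Y_j-Z_j|\le Cw^{k+1}$.

Use primes for the sequences with input $i$ changed. Then $|Y_j-Y_j'|+|Z_j-Z_j'|\le Ch$. Put
$$E_j=(Y_j-Y_j')-(Z_j-Z_j').$$
The preceding bounds give $|E_i|\le Chw^k$. For $j\ge i$, with $e=e_{j+1}$ and $\tilde p=\tilde p_{j+1}$,
$$E_{j+1}-E_j=h\big[e(Y_j)-e(Y_j')\big]+h\big[\tilde p(Y_j)-\tilde p(Y_j')-\tilde p(Z_j)+\tilde p(Z_j')\big].$$
The first bracket is $O(hw^{k-1})$. Integrating $D_y\tilde p$ along the two segments shows that the second is $O(|E_j|+hw^{k+1})$. Therefore
$$|E_{j+1}|\le(1+Ch)|E_j|+Ch^2w^{k-1},$$
and $|E_n|\le C(hw^k+nh^2w^{k-1})\le Chw^k$. ∎

*Proof of Theorem 3.2.* If $\gamma>1$, Lemma A.1 makes $V_h$ uniformly Lipschitz, and (4) with $N=1$ gives $\Gamma(h)=O(h)$. Now let $\gamma\le1$ and fix $0<\theta<\gamma$. We may assume that $k$ is finite, because $\zeta_k(\gamma)=\zeta_\infty(\gamma)$ for large $k$. Let $N$ be a power of two with $c_0/2<Nh\le c_0$. Below, $m$ ranges over $1,2,4,\dots,N$.

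**Concentration.** Suppose that a real function of $m$ independent inputs changes by at most $\delta$ when one input changes. McDiarmid's inequality (1989) says that it deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/(m\delta^2)}$. Apply this to each coordinate of $R_m$. By Lemma A.3, for a large constant $C_1$,
$$\mathbb P\big(|R_m-\mathbb ER_m|>\rho_m\big)\le h^4,\qquad\rho_m:=C_1\sqrt L\,m^{k+1/2}h^{k+1}.\tag{7}$$
One input changes $Y_N$ by at most $Ch$, and $\rho_N\asymp\sqrt{hL}$. After increasing $C_1$, we also have
$$\mathbb P\big(|Y_N-\mathbb EY_N|>\rho_N\big)\le h^4.\tag{8}$$

**Restarted trajectories.** Start at time $m$ from $\hat Y_m+\mathbb ER_m$, and apply the true steps $m+1,\dots,N$. Call the endpoint $Y^{(m)}$, and put $W_m=V_h(x+Y^{(m)})$. The pathwise form of (3) gives
$$|Y^{(m)}-Y_N|\le C|R_m-\mathbb ER_m|.\tag{9}$$
For $m<N$, we have $J_{2m}=\tilde p_{2m}*\cdots*\tilde p_{m+1}*J_m$. Thus both $W_m$ and $W_{2m}$ are functions of
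$$\big(J_m,(\xi_i,z_i)_{m<i\le N}\big).$$
The later inputs are independent of $(\xi_1,J_m)$. The mutual information of this tuple with $\xi_1$ is therefore $I(\xi_1;J_m)\le CL/m$. Likewise, $W_N$ is a function of $J_N$.

**Summation over scales.** With the constant $v_0=V_h(x+\mathbb EY_N)$, write
$$V_h(X_N)-v_0=\big(V_h(X_N)-W_1\big)+\sum_{m<N}(W_m-W_{2m})+(W_N-v_0).$$
Every term is bounded by a constant. By Lemma A.1 and (7)–(9), the three kinds of terms are bounded by $C\rho_1^\theta$, $C\rho_m^\theta$ and $C\rho_N^\theta$, respectively, outside events of probability at most $2h^4$. Use $\mathcal N\le\|\cdot\|_2$ for the first term and (5) for the others. We obtain
$$\mathcal N\big(V_h(X_N)\big)\le CL\sum_mm^{-1/2}\big(m^{k+1/2}h^{k+1}\big)^\theta+CLh^2.$$
There are $O(L)$ summands. Each is a power function of $m$, so it is bounded by the larger of its values at $m=1$ and $m=1/h$. By (4),
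$$\Gamma(h)\le Ch+CL^2\big(h^{(k+1)\theta}+h^{(1+\theta)/2}\big).$$
Taking $\theta$ close to $\gamma$ proves the theorem. ∎

## B Direct verification for the solvable models

### B.1 The chaotic flow

*Proof of Theorem 4.1.* The averaged drift is $v(y)\partial_t$. In the global frame, its time-$T$ derivative along $\mathcal M$ is $\mathrm{diag}(1,\mu^{vT},\mu^{-vT})$, and its derivative in $y$ is $O(1+T)$. Smooth metrics are equivalent on the compact invariant set $\mathcal M\times\operatorname{supp}v$, and the flow is the identity elsewhere. Hence $\Lambda=\log\mu$.

**Fourier expansion.** First consider a leaf with $v(y)=1$, and fix $t\in[0,1)$. Put
$$w_l=\int_{lh}^{(l+1)h}\mu^{-t-u}\,du,\qquad\omega_j=\langle\mathbf n_j,e_u\rangle=\mu^j\omega_0,\qquad c_{jn}=he^{-\beta nh}\psi(t+nh-j).$$
On $\mathbb T^2\times\mathbb R$, the state after $n$ steps is $(z+e_u\sum_{l<n}w_l\sin A_l,\ t+nh)$. Therefore
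$$Q_{h,\tau}(z,t,a)=\sum_{j\ge0}\operatorname{Re}\big(e^{i\langle\mathbf n_j,z\rangle}\widehat Q_j(a)\big),\qquad\widehat Q_j(a)=\sum_{n\ge0}c_{jn}\,\mathbb E_a\,e^{i\omega_j\sum_{l<n}w_l\sin A_l},\tag{10}$$
where $(A_l)$ has kernel $S_\tau$ and $A_0=a$. The frequencies $\pm\mathbf n_j$, $j\ge0$, are distinct. For $h\le1/8$, uniformly in $t$ and $j$,
$$\sum_nc_{jn}\le C\mu^{-\gamma j}\quad(j\ge0),\qquad\sum_nc_{jn}\ge c\mu^{-\gamma j}\quad(j\ge2).\tag{11}$$
If $j\ge2$ and $c_{jn}\ne0$, then $nh>1$. We also have
$$w_l\le h,\qquad\sum_lw_l\le\frac1{\log\mu}<2,\qquad w_l\ge\mu^{-3}h\ \text{ for }l<\lceil1/h\rceil.\tag{12}$$

**Lower bound.** Put $\varrho=e^{-\tau}$, so that $S_\tau\sin=\varrho\sin$ and $\vartheta=h/(1-\varrho)\ge h$. For small $\vartheta$, choose $j\ge2$ so that $\omega=\omega_j$ satisfies
$$\frac1{10\mu}<\omega\sqrt\vartheta\le\frac1{10}.$$
Fix $n$ with $nh>1$, and define
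$$u_l(a)=\mathbb E\Big[e^{i\omega\sum_{l\le m<n}w_m\sin A_m}\,\Big|\,A_l=a\Big].$$
Then $u_n=1$ and $u_l=e^{i\omega w_l\sin a}S_\tau u_{l+1}$. For $m'\ge m\ge l$,
$$\big|\mathbb E[\sin A_m\sin A_{m'}\mid A_l]\big|\le\varrho^{m'-m}.$$
By (12), the sum $\sum_{l\le m<n}w_m\sin A_m$ has conditional second moment at most $2\vartheta\sum_mw_m\le4\vartheta$. Thus $\|u_l-1\|_\infty\le2\omega\sqrt\vartheta\le1/5$.

Let $\alpha_l=\Pi(u_l\sin a)$. Since $S_\tau$ is self-adjoint,
$$\alpha_l=\varrho\,\alpha_{l+1}+\Pi\big[\sin a\,(e^{i\omega w_l\sin a}-1)\,S_\tau u_{l+1}\big].$$
We have $\omega w_l\le1/10$. The last term therefore differs from $i\omega w_l/2$ by at most
$$\frac{\omega w_l}5+\frac{(\omega w_l)^2}2\le\frac{\omega w_l}4.$$
Using $\alpha_n=0$, (12) and $\varrho^{1/h}\le e^{-1/\vartheta}\le e^{-1}$, we get
$$\operatorname{Im}\alpha_0\ge\frac\omega4\sum_{l<n}\varrho^lw_l\ge c\,\omega\vartheta\ge c\sqrt\vartheta.$$
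This holds for every $n$ contributing to $\widehat Q_j$, and the weights $c_{jn}$ are nonnegative. By (10) and (11), with normalized measures,
$$\Big|\iint Q_{h,\tau}\,e^{-i\langle\mathbf n_j,z\rangle}\sin a\;dz\,da\Big|=\tfrac12\big|\Pi(\widehat Q_j\sin a)\big|\ge c\,\vartheta^{(1+\gamma)/2}.\tag{13}$$
The integral is unchanged if $\Pi Q_{h,\tau}$ is subtracted from the critic. The bound is uniform in $t$, so Cauchy–Schwarz proves (c).

**Upper bound.** Let $\tau=\infty$, and let $\varphi(u)=\Pi e^{iu\sin a}$ be the Bessel function of order zero. Independence gives
$$\widehat Q_j(a)=c_{j0}+m_je^{i\omega_jw_0\sin a},\qquad m_j=\sum_{n\ge1}c_{jn}\prod_{l=1}^{n-1}\varphi(\omega_jw_l).\tag{14}$$
We have $\varphi(u)=1-u^2/4+O(u^4)$ at zero, $|\varphi(u)|<1$ for $u\ne0$, and $\varphi(u)=O(|u|^{-1/2})$ at infinity. Hence $|\varphi(u)|\le(1+cu^2)^{-1/4}$ for some $c>0$.

Let $j\ge2$ and $h\le1/8$. Each product contributing to $m_j$ has at least $1/(2h)$ factors with $w_l\ge\mu^{-3}h$. By Bernoulli's inequality, its modulus is at most
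$$(1+c\,\omega_j^2h^2)^{-1/(8h)}\le(1+c'\omega_j^2h)^{-1}.$$
For $j\le1$, we simply use $|m_j|\le C$. Together with (11), this gives
$$\|\partial_aQ_h\|_\infty\le\sum_j\omega_jw_0|m_j|\le Ch\sum_{j\ge0}\frac{\mu^{(1-\gamma)j}}{1+\mu^{2j}h}\le Ch^{(1+\gamma)/2}.\tag{15}$$
The last step splits the sum at $\mu^j=h^{-1/2}$. The differentiated series converges uniformly, so $Q_h$ is $C^1$ in $a$.

**The other leaves.** On a leaf with $v=v(y)>0$, the critic equals the unit-speed critic with step $vh$ and discount rate $\beta/v$. Increasing the discount rate decreases every $c_{jn}$, so (15) holds on all these leaves with the same constant. At all remaining states the critic is zero.

The lower bound (13) holds on the open set where $y$ is near $0$. Poincaré's inequality on $\mathbb T$ gives $\|Q_h-V_h\|_{L^2(da)}\le\|\partial_aQ_h\|_{L^2(da)}$, and (a) follows. If $v=\gamma/\gamma'$, then $\beta/v=\gamma'\log\mu$. Applying (13) and (15) with $\gamma'$ in place of $\gamma$ proves (b). ∎

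*Proof of Corollary 4.2.* Part (a) and the first claim in (c) follow directly from Theorem 4.1(b). Integration by parts gives
$$\Pi(B_h\cos a)=\frac{\Pi(Q_h\sin a)}{\lambda_0h}.$$
Thus (13), applied on the relevant leaf, yields $\|B_h\|_{L^2(\nu_{\gamma'})}\ge ch^{(\gamma'-1)/2}\to\infty$.

For (b), convergence in $L^2(\nu_{\gamma'})$ implies boundedness, and hence $\lambda_A(h)\ge ch^{(1+\gamma')/2}$. By (14), each fixed Fourier coefficient of $\partial_aQ_h$ in $z$ is $O(h)$, uniformly in $(t,a)$. Every such coefficient of $\Phi_h$ therefore tends to zero, so the limit is zero. ∎

### B.2 The control that switches off

*Proof of Proposition 4.3.* The averaged flow is the product of $\dot t=g(t)$ and $\dot y=\sin y$. The second factor has maximal derivative $e^T$ at time $T$. For the first factor, $g'(\pi)=0$, and trajectories spend a uniformly bounded time outside any fixed neighborhood of $\pi$. Its expansion rate is therefore zero, and $\Lambda=1$.

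If $t\in[0,\pi)$, the control never acts again. The trajectory from $y\in(0,1]$ then satisfies $\tan(y(T)/2)=e^T\tan(y/2)$. Put $T_0=-\log\tan(y/2)>0$. The value is independent of $t$ and equals
$$W_h(y)=\sum_{n\ge0}\frac{he^{-\gamma nh}}{\cosh(nh-T_0)}\ge ce^{-\gamma T_0}\ge cy^\gamma.\tag{16}$$
The first inequality keeps the terms with $T_0\le nh\le T_0+1$. By symmetry, $W_h$ is odd.

Let $k<\infty$ and start at $(-h,0)$. After one step, the state is $(0,y_1(a))$, where $y_1$ is odd in $a$. For $\sin a\ge0$ and small $h$,
$$1\ge y_1(a)\ge\sin a\int_{-h}^0f(t)\,dt\ge c\,\frac{h^{k+1}}{\log(1/h)}\sin a.$$
At this initial state, $Q_h=e^{-\gamma h}W_h(y_1(a))$ is odd in $a$, so $V_h=0$. The bound on $\Gamma(h)$ follows from (16).

Now let $k=\infty$ and start at $(t,y)$ with $-h<t<0$. Regard $y_1$ as a function of $u=\sin a$. The variational equation gives $\partial_uy_1>0$, since $f\ge0$ everywhere and $f>0$ on $(t,0)$. At $y=0$, the values of $y_1$ at $u=\pm1$ have opposite signs. This persists on a nonempty open set of initial states.

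For each state in this set, there is $a_0$ with $y_1(a_0)=0$ and $\partial_ay_1(a_0)\ne0$. By (16),
$$|Q_h(x,a)-Q_h(x,a_0)|\ge c_{x,h}|a-a_0|^\gamma$$
near $a_0$, with $c_{x,h}>0$. The function $Q_h(x,\cdot)$ is continuous, and continuous functions in $H^1(\mathbb T)$ are $1/2$-Hölder. Hence $Q_h(x,\cdot)\notin H^1(\mathbb T)$ when $\gamma<1/2$. ∎

*Proof of Corollary 4.4.* For $\gamma<1$, Theorem 4.1(a) excludes exponents above $(1+\gamma)/2$. For finite $k$, Proposition 4.3 also excludes exponents above $(k+1)\gamma$. For $\gamma\ge1$, take $\dot y=\Lambda\sin y$ with $\Lambda=\beta/\gamma$, together with $r=\sin a$ and $\Psi=0$. Then $Q_h-V_h=h\sin a$, which excludes exponents above $1$. The remaining two statements follow by letting $\gamma\downarrow0$ in Theorem 4.1(a) and Proposition 4.3, respectively. ∎
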